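\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,hyperref}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}
\def\cB{{\mathcal B}}
\def\cE{{\mathcal E}}
\def\cN{{\mathcal N}}
\def\cT{{\mathcal T}}
\def\cV{{\mathcal V}}
\def\cW{{\mathcal W}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[The limit of Chamfer generalization bounds]
{The sample size limit of Chamfer generalization bounds for zero loss neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

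\begin{abstract}
Bapu, Chen, Chien, Mu\~noz Ewald and Moore bound the test error of a neural network by a Chamfer pseudodistance measured through its trained first layer. They construct zero loss minimizers when the sample size $n$ is at most the input dimension $M_0$. We determine how far $n$ can be increased when the labels carry noise of rate $\eta$. For $n\gg M_0\log M_0$, the bound is vacuous for every input distribution and every zero loss network, whatever its architecture and weights. For Gaussian inputs and $n$ below $M_0\log M_0/H(\eta)$, where $H$ is the binary entropy, there are zero loss ReLU networks for which the bound is asymptotically exact and equals twice the Bayes risk. As $\eta\to0$, this threshold is optimal among all input distributions, including its constant.
\end{abstract}
\maketitle

\section{Introduction and main results}

Let $f_\theta:\R^{M_0}\to\R^Q$ be a neural network with $L$ hidden layers,
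\[
 x^{(\ell)}=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\in\R^{M_\ell},
 \qquad f_\theta(x^{(0)})=W_{L+1}x^{(L)}+b_{L+1},
\]
and a Lipschitz activation $\sigma$. The depth, the widths and the parameter vector $\theta\in\R^K$ are unrestricted. We separate the first affine map by writing $f_\theta(x)=g_\theta(W_1x+b_1)$. For a training set $\{(x_i,y_i)\}_{i=1}^n$, put
\[
 r_i:=|f_\theta(x_i)-y_i|,\qquad \cE^{train}_\theta:=\frac1n\sum_{i=1}^n r_i^2 .
\]

It is proved in \cite[Theorem 1.3]{BCCEM} that if $\cE^{train}_\theta=0$, then the mean squared error on a test set $\{(\widetilde x_j,\widetilde y_j)\}_{j=1}^m$ is at most
\begin{equation}\label{eq-source}
 \max\{1,\Lip(g_\theta)\}^2\;\frac1m\sum_{j=1}^m\min_{i}
 \big(|W_1(\widetilde x_j-x_i)|+|\widetilde y_j-y_i|\big)^2 .
\end{equation}
The average is a squared Chamfer pseudodistance. For nonzero loss, one multiplies \eqref{eq-source} by $1+\delta$ and adds $1+1/\delta$ times the average of $r_i^2$ over the minimizing indices. For $n\le M_0$ and full rank data, \cite[Theorem 1.4]{BCCEM} provides zero loss ReLU networks with $\Lip(g_\theta)=1$.

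The condition $n\le M_0$ is restrictive, and \eqref{eq-source} leaves much room to remove it. One may enlarge the network, choose another minimizer, and in particular choose $W_1$, which sets the metric in which the bound is evaluated. We ask how large $n$ can be if all these choices are made optimally.

We assume that training and test data are independent samples from a distribution $\mu$ on $\R^{M_0}\times\R^Q$. With $V_\theta:=\Lip(g_\theta)W_1$, define
\begin{equation}\label{eq-B}
 b_\theta(x,y):=\min_i\big(|V_\theta(x-x_i)|+|y-y_i|+r_i\big),
 \qquad \cB_\theta:=\int b_\theta^2\,d\mu .
\end{equation}
Since
\begin{equation}\label{eq-lip}
 |f_\theta(x)-f_\theta(x')|\le|V_\theta(x-x')|,
\end{equation}
we have $|f_\theta(x)-y|\le b_\theta(x,y)$, and hence
\[
 \cE^{test}_\theta:=\int|f_\theta(x)-y|^2\,d\mu\le\cB_\theta .
\]
In both forms of the bound of \cite{BCCEM}, the contribution of a test point is at least $b_\theta^2$. Thus a lower bound on $\cB_\theta$ is a lower bound on their expectation over the test set. For zero loss and $\Lip(g_\theta)=1$, the expectation of \eqref{eq-source} equals $\cB_\theta$.

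\begin{definition}
Suppose that distinct labels are at distance $\Delta$ from each other. We say that $\mu$ has {\em noise at least $\eta$} if, almost surely, no label has conditional probability greater than $1-\eta$ given $x$. It has {\em uniform noise} $\eta\in(0,\frac12]$ if there is a clean label $s(x)$ with $\Prob(y\ne s(x)\,|\,x)=\eta$.
\end{definition}

One-hot labels have $\Delta=\sqrt2$, and labels $\pm1$ have $\Delta=2$. Uniform noise $\eta$ implies noise at least $\eta$. Logarithms are natural, and $c,C$ denote positive constants that are absolute unless they carry a subscript.

\subsection{Architecture independent lower bound}

A classifier that is wrong at every test point has error $\Delta^2$. For $n\gg M_0\log M_0$, the Chamfer bound asymptotically guarantees nothing better.

\begin{theorem}\label{thm-vacuous}
Let $n\ge2$. The distribution of the inputs is arbitrary.
\begin{enumerate}
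\item Let $\mu$ have noise at least $\eta>0$, and let $\gamma\in[0,1]$. With probability at least $1-1/n$, all networks with $\cE^{train}_\theta\le\gamma\Delta^2$ satisfy
\[
 \cB_\theta\ge\Delta^2\left(1-C\Big(\frac{M_0\log n}{\eta n}\Big)^{1/2}
 -C\Big(\frac{\gamma\log(e/\gamma)}{\eta}\Big)^{1/3}\right).
\]
The last term is zero for $\gamma=0$.
\item Let $y=f_*(x)+\zeta\in\R$, with $\zeta\sim N(0,\omega^2)$ independent of $x$, and let $n\ge CM_0\log n$. With probability at least $1-1/n$, all zero loss networks satisfy
\[
 \cB_\theta\ge\frac{\omega^2}{8}\log\frac{n}{M_0\log n}.
\]
\end{enumerate}
\end{theorem}

\subsubsection{Remarks}
The conclusions hold simultaneously for all architectures and parameters. The network may therefore be chosen with full knowledge of $\mu$ and of the training set. Only \eqref{eq-lip} is used, with the exact Lipschitz constant of $g_\theta$, so better estimates of that constant cannot help.

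\subsection{A lower bound with the optimal exponent}

For small $\eta$, the bound already exceeds the Bayes risk by a large factor before it becomes vacuous.

\begin{theorem}\label{thm-exponent}
Let $\eps\in(0,1)$, and let $\mu$ be any distribution with uniform noise $\eta$. Assume $M_0\ge C_\eps$ and $\eta n\ge C_\eps M_0$. With probability at least $1-4e^{-c_\eps\eta n}$, all zero loss networks satisfy
\[
 \cB_\theta\ge c_\eps\,\Delta^2\exp\Big(-(1+\eps)\frac{M_0\log n}{\eta n}\Big).
\]
\end{theorem}

\subsection{Zero loss ReLU networks up to the threshold}

Let
\[
 H(\eta):=\eta\log\frac1\eta+(1-\eta)\log\frac1{1-\eta},
 \qquad n_*:=\frac{M_0\log M_0}{H(\eta)} .
\]
In the {\em Gaussian model}, $x$ is a standard Gaussian vector, and $y\in\{\pm1\}$ is the sign of its first coordinate, flipped independently with probability $\eta$. For labels $\pm1$ with uniform noise, the least possible test error is $\cE^{Bayes}=4\eta(1-\eta)$.

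\begin{theorem}\label{thm-construct}
Fix $\eta\in(0,\frac12)$ and $\eps\in(0,1)$. Consider the Gaussian model with $M_0\le n\le(1-\eps)n_*$, and let $M_0\to\infty$. With probability $1-o(1)$, there is a zero loss ReLU network with
\[
 M_1=\dots=M_L=3,\qquad L=o(M_0),\qquad \Lip(g_\theta)=1,
\]
for which both $\cE^{test}_\theta$ and $\cB_\theta$ equal $8\eta(1-\eta)+o(1)$.
\end{theorem}

The three theorems combine as follows.

\begin{corollary}\label{cor-threshold}
Fix $\eta\in(0,\frac12)$ and $\eps\in(0,1)$, and consider labels $\pm1$ with uniform noise $\eta$. Let $\cB_*$ be the infimum of $\cB_\theta$ over all zero loss networks of all architectures. Each of the following holds with probability $1-o(1)$ as $M_0\to\infty$.
\begin{enumerate}
\item If $M_0\le n\le(1-\eps)n_*$, then $\cB_*\le(2+o(1))\,\cE^{Bayes}$ in the Gaussian model.
\item If $n\ge(1+\eps)n_*$, then $\cB_*\ge c_\eps\,\eta^{-\eps/3}\,\cE^{Bayes}$ for every distribution.
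\item If $n/n_*\to\infty$, then $\cB_*\ge4-o(1)$ for every distribution.
\end{enumerate}
\end{corollary}

\subsubsection{Remarks}
For each fixed $\eta$, the range $n\le M_0$ can thus be extended by a factor of order $\log M_0$, and no further. Moreover, fix any $A>2$ and ask for the largest $n$ at which, for some distribution, the bound can certify an error of at most $A\,\cE^{Bayes}$. By (1) and (2), the answer is $(1+o(1))n_*$, when first $M_0\to\infty$ and then $\eta\to0$.

Padding with zero weights and identity layers extends Theorem \ref{thm-construct} to all architectures with $L\ge M_0$ and hidden widths at least $3$.

\section{Comparison with earlier bounds}

\subsection{Laws of robustness}

The closest earlier results bound from below the Lipschitz constant of a function that fits noisy labels. For normalized isoperimetric inputs and polynomially bounded weights, Bubeck and Sellke \cite{BS} obtain the order $\sqrt{nM_0/K}$, up to logarithms. Recent extensions treat two-layer networks with arbitrary weights \cite{Sh} and log-concave inputs \cite{Pe}. For arbitrary bounded inputs, Wu, Huang and Zhang \cite{WHZ} obtain the order $\sqrt{n/K}$ up to logarithms, and the order $n^{1/M_0}$ without restrictions on the model.

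These bounds either decay with $K$, or become large only when $n$ is exponential in $M_0$. They also refer to a norm fixed in advance, whereas the metric in \eqref{eq-source} is learned. A large Euclidean Lipschitz constant does not force $\cB_\theta$ to be large: the network in Theorem \ref{thm-construct} has $\Lip(f_\theta)\ge M_0^{1-\eps}$.

\subsection{Limits of generalization bounds}

The failure of norm based, uniform convergence and model dependent bounds is studied in \cite{BMM,NK,BL}, for particular models or learning rules. Those results concern bounds that are not evaluated on test data. They do not cover \eqref{eq-source}, which has access to the test inputs and labels.

\subsection{Learned metrics and methods}

Lipschitz classifiers in a fixed metric are analyzed in \cite{GKK}. For Lipschitz classifiers composed with a learned linear map, Verma and Branson \cite{VB} obtain sample sizes of order $M_0^2$, up to logarithms. This matches the number of free entries of $V^TV$.

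Our threshold is much smaller because we count nearest neighbor assignments instead of metrics. The total squared length of an assignment, in all metrics at once, is determined by one sum of rank one matrices. By the theorem of Batson, Spielman and Srivastava \cite{BSS}, that sum is approximately described by $O(M_0)$ of its terms.

Reading a sparsifier as a short code is familiar from graph sketching \cite{CKST}, and the ghost sample argument goes back to \cite{VC}. Theorem \ref{thm-construct} combines the pseudoinverse construction of \cite{BCCEM}, applied to a small part of the data, with the classical use of periodic functions to fit arbitrary labels \cite{Va}. Its second moment argument is of the kind used for number partitioning \cite{KKLO}. Periodic Gaussian projections also appear in \cite{BRST}.

\subsection{Interpretation of results}
\begin{itemize}
\item The label noise in the sample has entropy $nH(\eta)$. For small $\eta$, a network with a near optimal Chamfer bound can memorize $M_0\log M_0$ nats of noise, and further layers or neurons do not increase this amount.
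\item The obstruction belongs to the bound. In the Gaussian model, for every $n$, there are zero loss networks with test error arbitrarily close to $\cE^{Bayes}$. It suffices to take a bounded piecewise linear function of the first coordinate that interpolates the data and equals $\E(y\,|\,x)$ outside a set of small measure.
\item Overparametrization is not needed to reach the threshold. The network in Theorem \ref{thm-construct} has $K=(3+o(1))M_0$ parameters.
\item Theorem \ref{thm-construct} is an existence result and gives no efficient algorithm. We do not determine the exact size of $\cB_*$ for $n$ between $n_*$ and $CM_0\log M_0/\eta$. The lower bounds say nothing about noiseless data.
\end{itemize}

\appendix

\section{Two lemmas on learned metrics}

From now on, $d:=M_0$. In the lower bounds, a network enters only through its outputs at finitely many points and the matrix $V_\theta^TV_\theta$. The events below can therefore be taken to be projections of Borel sets, which are measurable for the completed probability measures.

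We use the following form of \cite[Theorem 3.1]{BSS}. Let $\beta>1$ and
\[
 \kappa_\beta:=\Big(\frac{\sqrt\beta+1}{\sqrt\beta-1}\Big)^2 .
\]
For every finite family $v_e\in\R^d$ there are weights $s_e\ge0$, at most $\lceil\beta d\rceil$ of them nonzero, such that
\begin{equation}\label{eq-BSS}
 \sum_e v_ev_e^T\preceq\sum_e s_ev_ev_e^T\preceq\kappa_\beta\sum_e v_ev_e^T .
\end{equation}
It is stated there for $\sum_e v_ev_e^T$ equal to the identity. The general case follows by a change of coordinates on the span of the $v_e$.

\begin{lemma}\label{lm-count}
Let $v_1,\dots,v_p\in\R^d$, and put $T_E:=\sum_{e\in E}v_ev_e^T$ for $E\subseteq\{1,\dots,p\}$. Let $\beta>1$, $\delta\in(0,1)$ and $J:=1+\delta^{-1}\log(\kappa_\beta p/\delta^2)$. The sets $E$ can be divided into at most
\[
 \big(e(1+pJ/d)\big)^{\lceil\beta d\rceil}
\]
classes, so that $T_{E'}\preceq\kappa_\beta(1-\delta)^{-3}\,T_E$ whenever $E,E'$ are in the same class.
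\end{lemma}

\begin{proof}
For $e\in E$, let $l_e:=v_e^TT_E^+v_e$, where $T_E^+$ is the pseudoinverse. Then $v_ev_e^T\preceq l_eT_E$. Hence the set $E_0:=\{e\in E: l_e\ge\delta/p\}$ satisfies
\[
 (1-\delta)T_E\preceq T_{E_0}\preceq T_E .
\]
Apply \eqref{eq-BSS} to $E_0$. From $s_ev_ev_e^T\preceq\kappa_\beta T_E$ we get $s_el_e\le\kappa_\beta$, so $s_e\le\kappa_\beta p/\delta$.

Delete the weights smaller than $\delta$, which removes at most $\delta T_{E_0}$ from the weighted sum. Round the other weights down to numbers $\delta(1-\delta)^{-j}$ with integer $j\ge0$. At most $J$ such numbers can occur, and the resulting sum $\widetilde T$ satisfies
\[
 (1-\delta)^3T_E\preceq\widetilde T\preceq\kappa_\beta T_E .
\]
We put two sets in the same class if they produce the same rounded weights. This gives the asserted comparison.

A class is specified by at most $k_0:=\lceil\beta d\rceil$ out of $X\le pJ$ pairs of an index and a weight. For $0<\lambda\le1$,
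\begin{equation}\label{eq-binom}
 \sum_{k\le k_0}\binom Xk\le\lambda^{-k_0}e^{\lambda X}.
\end{equation}
The choice $\lambda=d/(X+d)$ finishes the proof.
\end{proof}

\begin{lemma}\label{lm-isolate}
Let $n\ge2$ and $1\le N\le n$. Let $z_1,\dots,z_N$ be independent with law $\nu$. Suppose that each $z$ is assigned, measurably, a list $\cV(z)$ of at most $n$ vectors in $\R^d$. For a matrix $V$ with $d$ columns, put
\[
 \phi_V(z):=\min_{v\in\cV(z)}|Vv|^2,\qquad\min\emptyset:=\infty .
\]
Let $\eps\in(0,1)$, $k\ge0$ and $t\ge1$. With probability at least $1-e^{-t}$, every $V$ with $\phi_V(z_j)\ge1$ for all but at most $k$ indices $j$ satisfies
\[
 \nu(\phi_V\le1-\eps)\le\frac CN\Big(\frac{d\log n}{\eps^2}+k+t\Big).
\]
\end{lemma}

\begin{proof}
We may assume $\eps^{-2}\le n$, as the claim is trivial otherwise. We use Lemma \ref{lm-count} with $p\le2n^2$, $\beta=(100/\eps)^2$ and $\delta=\eps/100$. The comparison factor is then at most $1+\eps/8$, and there are at most $\cN:=\exp(Cd\eps^{-2}\log n)$ classes. Set
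\[
 u:=\lceil8(\log\cN+k+t+1)\rceil .
\]

Suppose that some $V$ satisfies the hypothesis but has $\nu(\phi_V\le1-\eps)>2u/N$. Draw $N$ further independent points. By the Chernoff bound, with conditional probability at least $\frac12$, at least $u$ of them have $\phi_V\le1-\eps$.

By exchangeability, it now suffices to prove the following. Fix $z_1,\dots,z_{2N}$, and let $Z$ be a uniformly random set of $N$ indices. Then, with probability at most $e^{-t}/2$, there is a $V$ such that
\begin{itemize}
\item[(a)] $\phi_V(z_j)\le1-\eps$ for at least $u$ indices $j\le2N$, and
\item[(b)] $\phi_V(z_j)\ge1$ for all but at most $k$ indices $j\in Z$.
\end{itemize}

Apply Lemma \ref{lm-count} to the concatenation of the lists $\cV(z_j)$. For each $V$ satisfying (a), let $S_V$ consist of $u$ indices with the smallest values of $\phi_V(z_j)$. Let $E_V$ contain one minimizing vector for each $j\in S_V$. In every class that contains a set $E_V$, fix one representative. None of these choices depends on $Z$.

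Let $V$ satisfy (a), and let $E_{V'}$ represent the class of $E_V$. Then
\begin{equation}\label{eq-transfer}
\begin{split}
 \sum_{j\in S_{V'}}\phi_V(z_j)&\le\tr(VT_{E_{V'}}V^T)
 \le\Big(1+\frac\eps8\Big)\tr(VT_{E_V}V^T)\\
 &\le\sum_{j\in S_V}\phi_V(z_j)+\frac{\eps u}8 .
\end{split}
\end{equation}
Match the indices $j'\in S_{V'}\setminus S_V$ bijectively with the indices $j\in S_V\setminus S_{V'}$. Each difference $\phi_V(z_{j'})-\phi_V(z_j)$ is nonnegative, and is at least $\eps$ if $\phi_V(z_{j'})\ge1$. No index in $S_V$ has $\phi_V\ge1$. Thus \eqref{eq-transfer} shows that at most $u/8$ indices in $S_{V'}$ have $\phi_V\ge1$.

If (b) holds as well, then $|S_{V'}\cap Z|\le u/8+k\le u/4$. For a fixed representative, $|S_{V'}\cap Z|$ is hypergeometric with $u$ draws and mean $u/2$. By Hoeffding's inequality, it is at most $u/4$ with probability at most $e^{-u/8}$. Finally, $\cN e^{-u/8}\le e^{-t}/2$.
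\end{proof}

\section{Proof of Theorem \ref{thm-vacuous}}

Let $\nu$ be the law of $z=(x,y,y')$, where $(x,y)\sim\mu$ and $y'$ is a conditionally independent copy of $y$ given $x$. We first prove a statement that needs no assumption on $\mu$.

\begin{proposition}\label{prop-general}
Let $n\ge2$, $\eps\in(0,1)$, $\rho\ge0$ and $t\ge1$, and let $0\le k\le n$ be an integer. With probability at least $1-e^{-t}$, the following holds for all networks. If there are integers $k_i\ge0$ with $\sum_ik_i\le k$ and $\rho k_i\le r_i\le\rho(k_i+1)$, then
\[
 \nu\Big(b_\theta(x,y)<(1-\eps)|y-y'|-2\rho\Big)
 \le\frac Cn\left(\frac{d\log n}{\eps^2}+\log\binom{n+k}k+t\right).
\]
\end{proposition}

\begin{proof}
Split the indices into sets $I_1,I_2$ of size at least $n/3$. Condition on the data in $I_1$, and fix one of the at most $\binom{n+k}k$ possible vectors $(k_a)_{a\in I_1}$. Define
\begin{align*}
 s_a(z)&:=|y-y'|-|y-y_a|-\rho k_a-2\rho,\\
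 \cV(z)&:=\Big\{\frac{x-x_a}{s_a(z)}\;:\;a\in I_1,\ s_a(z)>0\Big\}.
\end{align*}
For $j\in I_2$, draw a fresh label $\widehat y_j$ given $x_j$. The points $z_j:=(x_j,\widehat y_j,y_j)$ are independent with law $\nu$.

Consider a network as in the statement with the fixed values $k_a$, and write $V=V_\theta$. If $j\in I_2$ and $k_j=0$, then \eqref{eq-lip} and the triangle inequality give
\[
 |V(x_j-x_a)|\ge|y_j-y_a|-r_j-r_a\ge|y_j-y_a|-\rho k_a-2\rho\ge s_a(z_j).
\]
Hence $\phi_V(z_j)\ge1$ for all but at most $k$ indices in $I_2$.

Now suppose that $b_\theta(x,y)<(1-\eps)|y-y'|-2\rho$, and that the minimum in \eqref{eq-B} is attained at some $a\in I_1$. Since $r_a\ge\rho k_a$ and $s_a(z)\le|y-y'|$,
\[
 |V(x-x_a)|<s_a(z)-\eps|y-y'|\le(1-\eps)s_a(z).
\]
Therefore $s_a(z)>0$ and $\phi_V(z)\le1-\eps$. We bound the measure of such $z$ by Lemma \ref{lm-isolate}, with $t$ replaced by $t+\log\big(2\binom{n+k}k\big)$. A union bound over $(k_a)$, and the same argument with $I_1,I_2$ exchanged, give the claim.
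\end{proof}

To prove part (1), let
\[
 \alpha:=\frac{d\log n}{\eta n},\qquad\lambda:=\Big(\frac{\gamma\log(e/\gamma)}\eta\Big)^{1/3},\qquad\rho:=\lambda\Delta .
\]
We may assume $\alpha,\lambda\le1$. If $\gamma=0$, take $k=0$. Otherwise, put $q:=\gamma/\lambda^2\in[\gamma,1]$, $k:=\lfloor qn\rfloor$ and $k_i:=\lfloor r_i/\rho\rfloor$. Then $\sum_ik_i\le\sum_ir_i^2/\rho^2\le qn$, and
\[
 \log\binom{n+k}k\le qn\log\frac{2e}q\le C\eta\lambda n .
\]

Apply Proposition \ref{prop-general} with $t=2\log n$ and each of the values $\eps=2^{-j}$, $1\le j\le\lceil\log_2n\rceil$. The total failure probability is at most $1/n$. Given $(x,y)$, we have $|y-y'|=\Delta$ with probability at least $\eta$. Thus $U:=(1-2\lambda-b_\theta/\Delta)_+$ satisfies
\[
 \mu(U>\eps)\le C(\alpha\eps^{-2}+\lambda)
\]
for these $\eps$, and by monotonicity for all $\eps\in[1/n,1]$. Since $\sqrt\alpha\ge1/n$ and $U\le1$,
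\[
 \int U\,d\mu\le\sqrt\alpha+C\int_{\sqrt\alpha}^1(\alpha\eps^{-2}+\lambda)\,d\eps\le C(\sqrt\alpha+\lambda).
\]
Part (1) follows from $(b_\theta/\Delta)^2\ge2b_\theta/\Delta-1\ge1-4\lambda-2U$.

For part (2), let $\alpha:=d\log n/n$, which is small by assumption, and let $u:=\omega\sqrt{\log(1/\alpha)}$. Proposition \ref{prop-general} with $\rho=k=0$, $\eps=\frac12$ and $t=2\log n$ gives
\[
 \nu\big(b_\theta<|y-y'|/2\big)\le C\alpha .
\]
Among intervals of a given length, the centered one has the largest Gaussian measure. Hence, given $(x,y)$, the event $|y-y'|>u$ has probability at least $\Prob(|\zeta|>u)\ge\alpha^{2/3}$. It follows that $\mu(b_\theta\le u/2)\le C\alpha^{1/3}\le\frac12$, and so $\cB_\theta\ge u^2/8$.
\qed

\section{Proof of Theorem \ref{thm-exponent}}

We place the mislabeled inputs in a much larger pool of independent inputs, and show that few subsets of the pool could have been the mislabeled set.

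Rescale so that $\Delta=1$. Put
\[
 \tau:=\eps/20,\qquad q:=\lceil3/\tau\rceil,\qquad\kappa:=8\kappa_{1+\tau},\qquad\Lambda:=80q^2\kappa,
\]
and
\[
 B:=c_0\exp\Big(-(1+\eps)\frac{d\log n}{\eta n}\Big),
\]
where $c_0\le1/(2\Lambda)$ will depend only on $\eps$. We must exclude zero loss networks with $\cB_\theta\le B$. For any network,
\[
 \cB_\theta\ge\cE_\theta^{test}\ge\tfrac12\int|y-y'|^2d\nu\ge\eta(1-\eta)\ge\eta/2 ,
\]
so we may assume $B\ge\eta/2$.

\subsection*{Reduction to a counting problem}
Let $N$ be the number of mislabeled training points. Except with probability $2e^{-\tau^2\eta n/3}$, we have $(1-\tau)\eta n\le N\le2\eta n$. Condition on such a value of $N$ and on the collection $A$ of correctly labeled points. Because the noise is uniform, the $N$ mislabeled inputs are still independent samples from the input distribution.

Add independent ghost inputs to them, to obtain a pool of
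\[
 M:=\lfloor N/(\Lambda B)\rfloor
\]
inputs. Our assumptions give $N\le M\le n$. In the rest of this proof, $x_j$ denotes a point of the pool.

Call an $N$-element subset $Z$ of the pool {\em feasible} if there are labels $y_j\ne s(x_j)$, $j\in Z$, and a zero loss network for the training set $A\cup\{(x_j,y_j)\}_{j\in Z}$, such that
\begin{equation}\label{eq-feasible}
 \sum_{j\notin Z}b_j^2\le\frac{4N}\Lambda,\qquad b_j:=b_\theta(x_j,s(x_j)).
\end{equation}
Suppose that the actual training set admits a zero loss network with $\cB_\theta\le B$. Since $y=s(x)$ with conditional probability at least $\frac12$, we have $\E\, b_\theta(x,s(x))^2\le2B$. By Markov's inequality, the actual mislabeled set is then feasible with probability at least $\frac12$ over the ghosts.

The pool is exchangeable. It therefore suffices to show, for every fixed pool, that
\begin{equation}\label{eq-goal}
 \#\{Z\text{ feasible}\}\le e^{-N}\binom MN .
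\end{equation}
Indeed, the conditional failure probability is then at most $2e^{-N}$.

\subsection*{A graph for each feasible set}
For each feasible $Z$, fix labels and a network as above, and write $V=V_\theta$. Assign to each $j\notin Z$ a training point $a(j)\in A\cup Z$ attaining the minimum that defines $b_j$. Discard those $j$ with $b_j\ge1$. By \eqref{eq-feasible}, there are at most $N$ of them. Every remaining $j$ satisfies
\[
 y_{a(j)}=s(x_j),\qquad|V(x_j-x_{a(j)})|=b_j .
\]
We arrange these indices in disjoint blocks of two kinds.
\begin{itemize}
\item If $a(j)\in A$, then $\{j\}$ is a {\em rooted block}, and we draw an edge from $j$ to $a(j)$.
\item For each $z\in Z$, split the indices with $a(j)=z$ into {\em path blocks} of size $q$, discarding fewer than $q$ of them. Join the points of each block by a path. They all have the same clean label.
\end{itemize}
Call the resulting graph $G_Z$. At most $(q+1)N$ pool points, including those of $Z$, belong to no block.

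The $V$-energy of a set of edges is the sum of $|V(x-x')|^2$ over its edges $\{x,x'\}$. A path edge $\{j,j'\}$ has energy at most $2b_j^2+2b_{j'}^2$, and each pool point lies on at most two edges. Hence $G_Z$ has $V$-energy at most $16N/\Lambda$.

Apply Lemma \ref{lm-count}, with $\beta=1+\tau$ and $\delta=\frac12$, to the difference vectors of all possible edges. Their number is $p\le M(M+n)\le2Mn$, and the comparison factor is $\kappa$. In each class containing a graph $G_Z$, fix one such graph $G'$, together with its blocks.

\subsection*{Counting within a class}
Let $G_Z$ be in the class of $G'$, and let $\theta,V$ belong to $Z$. Then $G'$ has $V$-energy at most $16\kappa N/\Lambda$. We claim that $Z$ meets at most $3N/q$ blocks of $G'$.

If $Z$ meets a rooted block of $G'$, the edge of that block joins two points with different labels in the training set of $\theta$. By \eqref{eq-lip}, this edge has energy at least $1$. So there are at most $16\kappa N/\Lambda$ such blocks. Also, at most $64q\kappa N/\Lambda$ path blocks have energy at least $1/(4q)$. These two numbers add up to at most $N/q$.

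Any other path block has $V$-diameter at most $\frac12$, by Cauchy--Schwarz. Put $e_j:=|f_\theta(x_j)-s(x_j)|$, so that $e_j=1$ on $Z$ and $e_j\le b_j$ off $Z$. If such a block meets $Z$, then all its $q$ points have $e_j\ge\frac12$, by \eqref{eq-lip} and because their clean labels agree. By \eqref{eq-feasible}, at most $N+16N/\Lambda\le2N$ pool points have $e_j\ge\frac12$. This accounts for at most $2N/q$ further blocks, and proves the claim.

Once the blocks that meet $Z$ are chosen, $Z$ lies in a known set of size at most $(q+1)N+3N$. Write $\lambda:=M/N\ge1$. By \eqref{eq-binom}, the number of feasible sets in one class is at most
\begin{equation}\label{eq-perclass}
 \Big(\frac{eq\lambda}3\Big)^{3N/q}2^{(q+4)N}\le\exp(\tau N\log\lambda+C_\eps N).
\end{equation}

\subsection*{Counting the classes}
By the hypotheses on $d$ and $\eta n$, we may assume
\[
 \lceil(1+\tau)d\rceil\le(1+2\tau)d\le\tau N .
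\]
Since $p\le2\lambda Nn$ and $J\le C_\eps\log n$,
\[
 \log\big(e(1+pJ/d)\big)\le(1+\tau)\log n+\log\lambda+\frac Nd+C_\eps .
\]
The number of classes is therefore at most
\begin{equation}\label{eq-classes}
 \exp\big((1+4\tau)d\log n+\tau N\log\lambda+C_\eps N\big).
\end{equation}
Combine \eqref{eq-perclass} and \eqref{eq-classes} with $\binom MN\ge\lambda^N$. The proportion of feasible sets is at most
\[
 \exp\big((1+4\tau)d\log n-(1-2\tau)N\log\lambda+C_\eps N\big).
\]
Now $\lambda\ge1/(2\Lambda B)$ and $N\ge(1-\tau)\eta n$, so
\[
 N\log\lambda\ge N\log\frac1{2\Lambda c_0}+(1-\tau)(1+20\tau)\,d\log n .
\]
For $\tau\le\frac1{20}$ we have $(1-2\tau)(1-\tau)(1+20\tau)\ge1+4\tau$. The constant $C_\eps$ does not depend on $c_0$, so a sufficiently small $c_0$ gives \eqref{eq-goal}.
\qed

\section{Proof of Theorem \ref{thm-construct}}

The network will compute $h(\pi(x))$, with $\pi$ a linear form and $h$ a fixed $1$-Lipschitz function. We choose $\pi$ so that a few training points are sent to a fine grid, which controls the Chamfer pseudodistance. The remaining freedom in $\pi$ is used to fit all other labels.

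Write $x=(x^1,\xi)\in\R\times\R^{d-1}$, and set
\[
 \delta:=\eps/5,\qquad T:=\log d,\qquad\Lambda:=d^{1-3\delta},\qquad R:=d^{1-4\delta}.
\]
Throughout, $d$ is large, and ``with high probability'' means with probability $1-o(1)$. Note that $d\le n=O(dT)$.

\subsection*{The function $h$}
Define the $T$-periodic function
\[
 \psi(t):=\max\big\{-1,\min\{1,\dist(t,T\Z)-\eta T/2\}\big\}.
\]
It equals $-1$ on a fraction $\eta-2/T$ of each period, and $+1$ on a fraction $1-\eta-2/T$. Let
\[
 h(t):=-t\quad(|t|\le1),\qquad h(t):=\sgn(t)\,\psi(t)\quad(1\le|t|\le2\Lambda T),
\]
and extend $h$ continuously by constants. Then $h$ is piecewise linear with $O(\Lambda)$ break points, $|h|\le1$, and $\Lip(h)=1$. Let
\[
 \cT:=\{t\in T^{-1}\Z:\ |t|\le2\Lambda T,\ |h(t)|=1\},\qquad|\cT|\le5\Lambda T^2 .
\]
Put $\Sigma:=\{0\}\cup(T\Z\pm\eta T/2)$. For $|t|\le2\Lambda T$, we have $|h(t)|=1$ whenever $\dist(t,\Sigma)\ge1$. Consequently, in this range,
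\begin{equation}\label{eq-grid}
 \dist(t,\cT)\le5,\qquad\text{and}\qquad\dist(t,\cT)\le1/T\ \text{ if }\dist(t,\Sigma)\ge2 .
\end{equation}

\subsection*{Pinning a small part of the data}
Condition on all pairs $(x_i^1,y_i)$. The $\xi_i$ remain independent standard Gaussian vectors. With high probability,
\begin{itemize}
\item each label occurs at least $n/3$ times, and $(\eta+o(1))n$ labels are flipped;
\item $|x_i^1|\le T$ for all $i$;
\item at most $d^{1-\delta}T^3$ indices satisfy $|\Lambda x_i^1|\le4RT$.
\end{itemize}
The last statement follows from Markov's inequality, since the expected number of such indices is $O(d^{1-\delta}T^2)$.

For each $t\in\cT$, choose a different index $i$ with $y_i=h(t)$, and set $t_i:=t$. For each remaining index with $|\Lambda x_i^1|\le4RT$, set $t_i:=-y_i$. Let $I$ be the set of all these indices. Then $|I|=o(d)$, and $h(t_i)=y_i$ for $i\in I$.

The least singular value of a standard Gaussian $D\times k$ matrix, $k\le D$, is at least $\sqrt D-\sqrt k-u$ with probability at least $1-e^{-u^2/2}$ \cite[Theorem II.13]{DS}. For the matrix with columns $(\xi_i)_{i\in I}$, it is thus at least $\sqrt d/2$ with high probability. Let $w_0$ be the solution, in the span of these columns, of
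\[
 w_0\cdot\xi_i=t_i-\Lambda x_i^1,\qquad i\in I .
\]
Since $\Lambda^3/d=R^2d^{-\delta}$,
\[
 |w_0|^2\le\frac4d\Big(5\Lambda T^2(3\Lambda T)^2+d^{1-\delta}T^3(5RT)^2\Big)=O(R^2d^{-\delta}T^5)\le R^2 .
\]
The vector $w_0$ is independent of $(\xi_i)_{i\notin I}$. Hence, with high probability, $|w_0\cdot\xi_i|\le RT$ for all $i\notin I$.

We now condition also on $(\xi_i)_{i\in I}$ and on $(w_0\cdot\xi_i)_{i\notin I}$. Let $F\subseteq\R^{d-1}$ be the orthogonal complement of $(\xi_i)_{i\in I}$, of dimension $D=(1-o(1))d$. As $w_0\perp F$, the projections of $(\xi_i)_{i\notin I}$ onto $F$ are still independent standard Gaussian vectors. For $w\in F$, define
\[
 \pi_w(x):=\Lambda x^1+(w_0+w)\cdot\xi .
\]
Then $\pi_w(x_i)=t_i$ for all $i\in I$.

\subsection*{Fitting the other labels}
Let $\cW$ be a maximal subset of the sphere of radius $R$ in $F$ such that $|w-w'|\ge T^2$ and $|w+w'|\ge T^2$ for distinct $w,w'\in\cW$. The balls of radius $2T^2$ around the points of $\pm\cW$ cover the shell $R-T^2\le|v|\le R$. Comparing volumes gives $2|\cW|(2T^2)^D\ge T^2R^{D-1}$, so
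\begin{equation}\label{eq-code}
 \log|\cW|\ge(1-4\delta-o(1))\,d\log d .
\end{equation}
Call $w\in\cW$ {\em successful} if
\begin{equation}\label{eq-success}
 \psi(\pi_w(x_i))=y_i\sgn(x_i^1)\qquad\text{for all }i\notin I,
\end{equation}
and let $X$ be the number of successful vectors.

For distinct $w,w'\in\cW$ and $i\notin I$, the covariance matrix of $(w\cdot\xi_i,w'\cdot\xi_i)$ has eigenvalues $|w\pm w'|^2/2\ge T^4/2$. The law of this pair modulo $T$ therefore has Fourier coefficients bounded by $\exp(-\pi^2T^2|k|^2)$, $k\in\Z^2$. Its density with respect to the uniform measure on $(\R/T\Z)^2$ is thus $1+O(e^{-T^2})$.

Put $p_i:=\eta-2/T$ if the label $y_i$ is flipped, and $p_i:=1-\eta-2/T$ otherwise. Let
\[
 P:=\prod_{i\notin I}p_i\ge\exp\big(-n(H(\eta)+o(1))\big).
\]
By independence, and since $ne^{-T^2}\to0$, a given $w$ is successful with probability $(1+o(1))P$. Two distinct vectors are both successful with probability $(1+o(1))P^2$. These estimates are uniform over $\cW$. From \eqref{eq-code} and $nH(\eta)\le(1-5\delta)d\log d$, we obtain
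\[
 \E X\to\infty,\qquad\E X^2\le\E X+(1+o(1))(\E X)^2 .
\]
By Chebyshev's inequality, $X\ge\frac12\E X$ with high probability.

Let $X'$ count the successful $w$ with $|w\cdot\xi_i|>RT$ for some $i\notin I$. Dropping the $i$-th condition in \eqref{eq-success} and using $p_i\ge\eta/2$, we find
\[
 \E X'\le C\eta^{-1}ne^{-T^2/2}\,\E X=o(\E X).
\]
So with high probability $X'<X$. Fix a successful $w$ with $|w\cdot\xi_i|\le RT$ for all $i\notin I$.

For $i\notin I$, we have $4RT<|\Lambda x_i^1|\le\Lambda T$ and $|\pi_w(x_i)-\Lambda x_i^1|\le2RT$. Hence $\pi_w(x_i)$ has the sign of $x_i^1$, and $1\le|\pi_w(x_i)|\le2\Lambda T$. By \eqref{eq-success}, $h(\pi_w(x_i))=y_i$. Thus $f:=h\circ\pi_w$ has zero training loss.

\subsection*{Realization as a ReLU network}
Let $u_1<\dots<u_L$ be the break points of $h$, so that $L=O(\Lambda)=o(d)$ and
\[
 h(t)=h(u_1)+\sum_{k=1}^Lc_k\,\sigma(t-u_k).
\]
Write $c_k=c_k^+-c_k^-$ with $c_k^\pm\ge0$. With $t=\pi_w(x)$, let the $k$-th hidden layer hold
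\[
 \Big(\sigma(t-u_k),\ \sum_{j<k}c_j^+\sigma(t-u_j),\ \sum_{j<k}c_j^-\sigma(t-u_j)\Big).
\]
Each triple is obtained from the preceding one by a ReLU layer. Indeed, the sums are nonnegative, and
\[
 \sigma(t-u_{k+1})=\sigma\big(\sigma(t-u_k)-(u_{k+1}-u_k)\big).
\]
The output $h(t)$ is an affine function of the last triple.

The first row of $W_1$ is $(\Lambda,w_0+w)$, and its other rows vanish. We let the second layer read only the first neuron. Then $g_\theta(z)=h(z_1+u_1)$ on all of $\R^3$, so $\Lip(g_\theta)=1$ and $|V_\theta(x-x')|=|\pi_w(x)-\pi_w(x')|$.

\subsection*{The value of the bound}
For a test point, $\pi_w(x)$ is a centered Gaussian variable with variance $(1+o(1))\Lambda^2$. It is asymptotically uniform modulo $T$. With probability $1-o(1)$, it has the sign of $x^1$ and satisfies $2\le|\pi_w(x)|\le2\Lambda T$. Therefore $f(x)$ equals $-\sgn(x^1)$ with probability $\eta+o(1)$, and $\sgn(x^1)$ with probability $1-\eta+o(1)$. The test label is flipped independently, so
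\[
 \cE_\theta^{test}=8\eta(1-\eta)+o(1).
\]

Let $t'\in\cT$ be closest to $\pi_w(x)$. Some training point is projected to $t'$ and has label $h(t')$. Hence
\[
 b_\theta(x,y)\le|\pi_w(x)-t'|+|y-h(t')|\le|y-f(x)|+2\dist(\pi_w(x),\cT).
\]
By \eqref{eq-grid} and the Gaussian tail bound, $\E\dist(\pi_w(x),\cT)^2=o(1)$. We conclude that $\cE^{test}_\theta\le\cB_\theta\le\cE^{test}_\theta+o(1)$.
\qed

\section{Proof of Corollary \ref{cor-threshold}}

Part (1) is Theorem \ref{thm-construct}. Part (3) is Theorem \ref{thm-vacuous} with $\gamma=0$, since $n/n_*\to\infty$ implies $d\log n/n\to0$.

For part (2), use that $(\log n)/n$ is decreasing for $n\ge3$, that $\log n_*=(1+o(1))\log d$, and that $H(\eta)\le\eta\log(e/\eta)$. For $n\ge(1+\eps)n_*$ and large $d$, these facts give
\[
 \Big(1+\frac\eps4\Big)\frac{d\log n}{\eta n}
 \le\frac{1+\eps/4+o(1)}{1+\eps}\,\log\frac e\eta
 \le\Big(1-\frac\eps3\Big)\log\frac e\eta .
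\]
Theorem \ref{thm-exponent}, with $\eps/4$ in place of $\eps$, yields $\cB_*\ge c_\eps\eta^{1-\eps/3}$. Since $\cE^{Bayes}\le4\eta$, the claim follows.
\qed

\begin{thebibliography}{BCCEM}

\bibitem[BCCEM]{BCCEM}
A. Bapu, T. Chen, C.-K. K. Chien, P. Mu\~noz Ewald, A. G. Moore,
{\em Architecture independent generalization bounds for overparametrized deep ReLU networks}, arXiv:2504.05695.

\bibitem[BL]{BL}
P. L. Bartlett, P. M. Long,
{\em Failures of model-dependent generalization bounds for least-norm interpolation}, J. Mach. Learn. Res. 22 (2021).

\bibitem[BSS]{BSS}
J. Batson, D. A. Spielman, N. Srivastava,
{\em Twice-Ramanujan sparsifiers}, SIAM J. Comput. 41 (2012); arXiv:0808.0163.

\bibitem[BMM]{BMM}
M. Belkin, S. Ma, S. Mandal,
{\em To understand deep learning we need to understand kernel learning}, ICML 2018.

\bibitem[BRST]{BRST}
J. Bruna, O. Regev, M. J. Song, Y. Tang,
{\em Continuous LWE}, STOC 2021.

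\bibitem[BS]{BS}
S. Bubeck, M. Sellke,
{\em A universal law of robustness via isoperimetry}, NeurIPS 2021.

\bibitem[CKST]{CKST}
C. Carlson, A. Kolla, N. Srivastava, L. Trevisan,
{\em Optimal lower bounds for sketching graph cuts}, SODA 2019.

\bibitem[DS]{DS}
K. R. Davidson, S. J. Szarek,
{\em Local operator theory, random matrices and Banach spaces}, Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001.

\bibitem[GKK]{GKK}
L.-A. Gottlieb, A. Kontorovich, R. Krauthgamer,
{\em Efficient classification for metric data}, arXiv:1306.2547.

\bibitem[KKLO]{KKLO}
N. Karmarkar, R. M. Karp, G. S. Lueker, A. M. Odlyzko,
{\em Probabilistic analysis of optimum partitioning}, J. Appl. Probab. 23 (1986).

\bibitem[NK]{NK}
V. Nagarajan, J. Z. Kolter,
{\em Uniform convergence may be unable to explain generalization in deep learning}, NeurIPS 2019.

\bibitem[Pe]{Pe}
T. J. Peter,
{\em A law of robustness for log-concave covariates}, arXiv:2611.03653.

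\bibitem[Sh]{Sh}
Y. Shmalo,
{\em A law of robustness for two-layer neural networks with arbitrary weights}, arXiv:2607.07778.

\bibitem[Va]{Va}
V. N. Vapnik,
{\em The Nature of Statistical Learning Theory}, Springer, 1995.

\bibitem[VC]{VC}
V. N. Vapnik, A. Ya. Chervonenkis,
{\em On the uniform convergence of relative frequencies of events to their probabilities}, Theory Probab. Appl. 16 (1971).

\bibitem[VB]{VB}
N. Verma, K. Branson,
{\em Sample complexity of learning Mahalanobis distance metrics}, arXiv:1505.02729.

\bibitem[WHZ]{WHZ}
Y. Wu, H. Huang, H. Zhang,
{\em A law of robustness beyond isoperimetry}, ICML 2023; arXiv:2202.11592.

\end{thebibliography}

\end{document}
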